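# How to Choose Your Jobs When You Have to Buy Your Speed

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study the offline scheduling of preemptive jobs with time windows on identical speed-scalable processors. The goal is to maximize the profit of the completed jobs minus the cost of the energy. The cost may be any non-decreasing convex function of the speed, given by an oracle, and it may change from one time slot to the next. For one processor and one window per job, we present an FPTAS. For any number $m$ of processors, and even if each job has an explicit list of alternative windows, volumes and profits, we present a $(9+\epsilon)$-approximation that needs no migration. In the same setting, a randomized algorithm with migration obtains in expectation a $1-O(\sqrt{\log m/m})$ fraction of the optimum. None of these results uses resource augmentation. To our knowledge, such guarantees for general convex costs were known only for one slot on one processor, which is the knapsack problem with a convex cost function. For concave costs, one processor and one window per job, we give an exact polynomial-time algorithm.

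## 1 Introduction

Selecting a most profitable set of jobs that can meet their deadlines is a classical scheduling problem. On modern hardware the capacity is not fixed: a processor can run faster if we pay for the energy. Pruhs and Stein [24] therefore proposed to maximize income minus energy cost. Antoniadis, Huang, Ott and Verschae [5] gave an FPTAS for the case where all jobs share one window on one processor, so that the problem becomes a knapsack problem. We address the scheduling problem itself.

There are $m$ identical processors, and time is divided into *slots* $1,\dots,T$. Each slot $t$ has a non-decreasing *cost function* $c_t$ with $c_t(0)=0$. In each slot we choose a speed for each processor. At speed $s$ it can do $s$ units of work during the slot, and we pay $c_t(s)$. Slots of different real length are modeled through $c_t$.

Each of $n$ jobs has a list of *options*. An option $o$ consists of a *window* $I_o=[r_o,d_o]$ of slots, a *volume* $w_o$ and a *profit* $p_o$. We may accept each job with at most one option, and must then process $w_o$ units of it within $I_o$. Preemption and migration are allowed, but a job cannot run on two processors at once. The *net value* of a schedule is its total profit minus its total cost, and OPT denotes the maximum net value.

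For arbitrary non-decreasing costs, no approximation is possible unless P = NP, already for $m=T=1$ [5, Lemma 7]. As in [5], we consider convex and concave costs.

**Our Results.** Suppose that the cost functions are convex.

- In Section 3 we present a deterministic $(9+\epsilon)$-approximation for any $m$ and any lists of options. Its schedule has no migration, although OPT may use it.
- In Section 4 we present, for the same setting and $m\ge2$, a randomized algorithm whose schedule uses migration and has expected net value at least $(1-17\sqrt{\ln m/m})\,\mathrm{OPT}$.
- In Section 5 we present an FPTAS for $m=1$ and one option per job. The windows are arbitrary.

Neither restriction on the FPTAS can be dropped unless P = NP. On two processors of fixed speed the problem is NP-hard even with unit profits [12], which rules out an FPTAS. With several options per job, one processor already captures the generalized assignment problem, which is APX-hard [9].

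Suppose that the cost functions are concave and finite.

- In Section 6 we present an exact polynomial-time algorithm for $m=1$ and one option per job.

**Applications.** A data center whose fee for a job is a non-increasing step function of the completion time lists one option per step. This is the income model of [24], with explicitly given steps. Time-dependent costs describe electricity tariffs and free renewable supply, and infinite costs describe speed limits. The usual power function $s^\alpha$, for a fixed integer $\alpha\ge2$, is covered at an additional loss of a factor $1-\epsilon$ (Appendix B).

**Related Work.** Speed scaling with deadlines goes back to Yao, Demers and Shenker [27]. Pruhs and Stein [24] showed that maximizing net value online requires resource augmentation, and gave a $(1+\epsilon)$-speed $O(1)$-competitive algorithm. Nguyen [23] treated unrelated processors, again with augmentation. For a single slot, Barman et al. [7] gave a 3-approximation, which was improved to an FPTAS in [5]. Gupta, Mehta and Molinaro [16] considered multidimensional costs in the random-order model. We know of no earlier polynomial-time constant-factor guarantee for general convex costs and arbitrary windows without augmentation, even on one processor.

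More is known for objectives of one sign. Angel, Bampis and Chau [4] maximize throughput under an energy budget in pseudo-polynomial time. Kling and Pietrzyk [20] minimize energy plus lost profit online. Chen et al. [10] recently gave an FPTAS for minimizing cost plus rejection penalties on one fixed-speed processor with linear time-dependent costs. Approximations for these objectives say nothing about a net value that is small compared with the profits. The same holds for the guarantees known for a submodular function minus a linear cost [17].

At fixed speed and zero cost, Lawler's dynamic program [21] yields an FPTAS on one processor (see also [25]). In that setting, Kalyanasundaram and Pruhs [19] eliminated migration with $6m-5$ processors, and Megow and Zondervan [22] recently reduced this to $2m-1$. These theorems do not control the energy. For non-preemptive throughput, Im, Li and Moseley [18] obtained a ratio that tends to 1 as $m$ grows.

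**Challenges and Techniques.** Profit and cost can be huge and almost equal, so neither can be rounded, and the speed cannot be increased even slightly. The natural convex relaxation has an unbounded gap: if $c_1(s)=s^2$, a job of volume 2 and profit 4 earns nothing, while half of it earns 1.

We cut each slot into unit *cells* that carry the marginal costs as prices. The problem then becomes a packing problem on a line of exponentially many cells. An earliest-deadline exchange rearranges a packing without changing the load of any cell, and so without changing the cost at all. We show that afterwards few pairs of jobs share a cell. A fractional solution can then be rounded by coloring, in the manner of [6], or by sampling and deletion, in the manner of [13]. The set systems that arise are ABAB-free, a property related to pseudo-disks [1], and we prove the bounds we need directly.

For the FPTAS we use the tableau indexed by net value from [5] and the decomposition of schedules from [21]. The new obstacle is that a job is spread over many slots, and its partial costs can be enormous. We compare each job with its cheapest schedule on an empty processor and charge it one *penalty* per slot. The linear parts of these penalties cancel over the window. Every penalty is non-negative, and in an optimal solution they sum to at most $n\cdot\mathrm{OPT}$, so they can be rounded.

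## 2 Preliminaries and Notations

Volumes and profits are positive integers in binary. The function $c_t$ is given by an oracle on the non-negative integers, takes values in $\mathbb Z_{\ge0}\cup\{\infty\}$, and is interpolated linearly. Polynomial time refers to the input length, $T$, and the length of the oracle's answers. We assume $m\le n$, since otherwise each job can have its own processor. Let $K$ be the number of options, $W$ their total volume, and $M:=1+\max_o p_o$. Costs are convex except in Section 6.

**Definition 1.** A *cell* is a pair $e=(t,h)$ with $1\le t\le T$ and $1\le h\le W$. Its *price* is
$$q_e=q(t,h):=\min\{c_t(h)-c_t(h-1),\,M\},$$
taken to be $M$ if $c_t(h)=\infty$. A *bundle* for option $o$ is a set $Z$ of $w_o$ cells from the slots of $I_o$. Its *value* is $v(Z):=p_o-\sum_{e\in Z}q_e$. The *load* of a cell in a list of bundles is the number of bundles containing it. A *packing* is a list with at most one bundle per job and all loads at most $m$.

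Prices are non-decreasing in $h$. We order the cells by $(t,h)\prec(t',h')$ if $t<t'$, or if $t=t'$ and $h>h'$. Bundles are stored as unions of intervals of this order.

**Lemma 1.** *The maximum total value of a packing equals* OPT. *Every packing can be turned in polynomial time into a schedule whose net value is at least the value of the packing. If the packing is given as $m$ groups of pairwise disjoint bundles, the schedule has no migration.*

*Proof.* Consider a schedule, with each slot scaled to length 1, and let $\sigma_j(\tau)$ be the speed at which job $j$ runs at time $\tau$. For the moment allow all $h\ge1$ and do not cap the prices. For $e=(t,h)$ put
$$z_{je}:=\int_{\text{slot }t}\min\{1,\max\{0,\sigma_j(\tau)-h+1\}\}\,d\tau .$$
Then $0\le z_{je}\le1$ and $\sum_jz_{je}\le m$. Moreover, $\sum_ez_{je}$ is the volume of $j$, and $\sum_{j,e}q_ez_{je}$ is at most the cost of the schedule. By the integrality of minimum-cost flows, we may take $z$ to be integral without increasing this sum. At most $W$ cells are then used, so a used cell with $h>W$ can be replaced by an unused cell of the same slot with $h\le W$. Neither this step nor capping increases a price. We obtain a packing that is at least as good as the schedule.

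Conversely, take a packing and drop its bundles of non-positive value. No cell of price $M$ remains in use. In slot $t$, run processor $i$ at speed $s_i$, the number of cells of this slot with load at least $i$. Since $c_t(s_i)$ is at most the price of any $s_i$ distinct used cells of the slot, the cost is at most the total price of the bundles.

Each job must receive one unit of work for each of its cells in the slot. Any $k\le m$ jobs need at most $s_1+\dots+s_k$ units, and all jobs together need $s_1+\dots+s_m$ units. These conditions suffice for a preemptive schedule on processors of speeds $s_1\ge\dots\ge s_m$, and one can be found in polynomial time [14]. For the last statement, apply this construction to each group on its own processor. □

The first half of the proof also applies if speeds may change within a slot, so this freedom would not increase OPT.

**Definition 2.** A list of bundles $Z_1,Z_2,\dots$, sorted by non-decreasing deadline, is *ordered* if there are no indices $i<j$ and cells $e\prec f$ such that $e\in Z_j\setminus Z_i$, $f\in Z_i\setminus Z_j$, and $e$ lies in the window of $Z_i$.

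A list remains ordered if we delete a bundle or repeat one next to itself. We say that a bundle $Z$ comes lexicographically before $Z'$ if the first cell of their symmetric difference is in $Z$. Lists are compared bundle by bundle.

**Proposition 1.** *Fix a sequence of options sorted by deadline, and a load for every cell. If some list of bundles for these options has these loads, then the lexicographically first such list is ordered. All such lists have the same total value.*

*Proof.* Suppose that $i,j,e,f$ violate Definition 2. The cell $f$ lies in the window of $Z_j$, because $e\prec f$ and the deadline of $Z_j$ is not earlier than that of $Z_i$. Exchanging $e$ and $f$ between the two bundles keeps all loads and gives a lexicographically earlier list. The total value depends only on the options and the loads. □

## 3 $(9+\epsilon)$-Approximation for Convex Costs

The algorithm computes an ordered list that is worth almost $N$ optimal solutions, and splits it into $9N$ schedules without migration. The details are in Figure 1.

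> **Algorithm:**
>
> 1. Set $N:=\lceil10K/\epsilon\rceil$ and compute the list $\mathcal B$ of Lemma 2.
> 2. Go through $\mathcal B$ in the arrangement of Lemma 3, with $C$ the set of all cells and $\ell=Nm$. Give each bundle a *group* in $\{1,\dots,9N\}$ and a *processor* in $\{1,\dots,m\}$. Bundles of the same job must get different groups. Intersecting bundles must not get both the same group and the same processor.
> 3. Output the schedule of a group of maximum total value.

**Fig. 1.** A $(9+\epsilon)$-approximation without migration.

**Theorem 1.** *For convex costs, any $m$, any lists of options and $0<\epsilon\le1$, the algorithm in Figure 1 runs in time polynomial in the input size and $1/\epsilon$. It returns a schedule without migration of net value at least $\mathrm{OPT}/(9+\epsilon)$.*

The proof uses two lemmas. The first comes from a linear program over the cells and is proved in Appendix A. The second is the structural property behind this section and the next.

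**Lemma 2.** *For any integer $N\ge1$ we can compute, in time polynomial in $N$ and the input size, an ordered list $\mathcal B$ of bundles of positive value such that:*

1. *each job has at most $N$ bundles in $\mathcal B$;*
2. *each cell has load at most $Nm$;*
3. *the total value satisfies $v(\mathcal B)\ge(N-K)\,\mathrm{OPT}$.*

**Lemma 3.** *Let $\mathcal L$ be an ordered list, let $\ell\ge1$, and let $C$ be a set of cells of load at most $\ell$. Call two bundles neighbors if they share a cell of $C$. There are at most $4(\ell-1)|\mathcal L|$ pairs of neighbors. Moreover, the bundles can be arranged so that each has at most $8(\ell-1)$ neighbors before it.*

*Proof.* Let $Y_i:=Z_i\cap C$, and ignore the empty sets. Definition 2 implies:

(O) For $i<j$, there are no cells $\min Y_i\prec e\prec f$ with $e\in Y_j\setminus Y_i$ and $f\in Y_i\setminus Y_j$.

There are at most $2(\ell-1)|\mathcal L|$ pairs in which one set contains the first or the last cell of the other. Consider any other intersecting pair $i<j$. If $\min Y_i\prec\min Y_j$, then $e=\min Y_j$ and $f=\max Y_i$ violate (O). If $\max Y_j\prec\max Y_i$, then $e=\max Y_j$ and $f=\max Y_i$ violate (O). Hence $j$ belongs to
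$$Q_i:=\{j:\ Y_j\cap Y_i\ne\emptyset,\ \ \min Y_j\prec\min Y_i,\ \ \max Y_i\prec\max Y_j\}.$$

We show that $|Q_i|\le2(\ell-1)$. For $j\in Q_i$, let $e_j$ be the last cell of $Y_j\cap Y_i$. Choose $k\in Q_i$ with the earliest $e_k$. At most $\ell-1$ members of $Q_i$ contain $e_k$, because $Y_i$ contains it too.

Let $j\in Q_i$ be any member that does not contain $e_k$. Then $e_k\prec e_j$, with $e_k\in Y_k\setminus Y_j$ and $e_j\in Y_j\setminus Y_k$. As $\min Y_j\prec e_k$, property (O) excludes $j<k$. So $k<j$. Now $\min Y_k\prec e_j\prec\max Y_k$, and (O) forces $\max Y_k\in Y_j$. There are at most $\ell-1$ such $j$. This proves the bound on $|Q_i|$, and with it the first statement.

The first statement applies to every sublist, so every non-empty sublist has a bundle with at most $8(\ell-1)$ neighbors in it. Put such a bundle last and recurse. □

*Proof (Theorem 1).* When a bundle is considered in Step 2, each earlier intersecting bundle excludes one of the $9Nm$ choices. Each earlier bundle of the same job excludes $m$ choices. Since
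$$8(Nm-1)+(N-1)m<9Nm,$$
a choice remains. Every group is a packing that consists of $m$ sets of pairwise disjoint bundles. The best group has value at least $(N-K)\,\mathrm{OPT}/(9N)\ge\mathrm{OPT}/(9+\epsilon)$, and Lemma 1 turns it into a schedule without migration. □

We remark that the same lemmas eliminate migration at no cost in energy. Given a schedule on $m$ processors, choose $M$ larger than its cost. Turn it into a packing, order the packing by Proposition 1, and color it greedily using Lemma 3. This gives a schedule of the same jobs on $8m-7$ processors, without migration and with no greater cost.

## 4 Near-Optimal Schedules on Many Processors

With migration, we only need to keep all loads at most $m$. The algorithm in Figure 2 samples bundles from $\mathcal B$ and discards those that do not fit. Let $\eta:=16\sqrt{\ln m/m}$.

> **Algorithm:**
>
> 1. If $17\sqrt{\ln m/m}\ge1$, output the empty schedule. Otherwise set $N:=Km$ and compute the list $\mathcal B$ of Lemma 2.
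> 2. Independently for each job, pick at most one of its bundles, each with probability $(1-\eta)/N$.
> 3. Go through the picked bundles by non-increasing value. Keep a bundle if all loads stay at most $m$.
> 4. Output the schedule of the resulting packing.

**Fig. 2.** A randomized algorithm for many processors.

**Theorem 2.** *For convex costs, $m\ge2$ and any lists of options, the algorithm in Figure 2 runs in polynomial time. It returns a schedule, possibly with migration, of expected net value at least $(1-17\sqrt{\ln m/m})\,\mathrm{OPT}$.*

We may assume that $17\sqrt{\ln m/m}<1$, so $m>289$. A single cell is unlikely to be overloaded, but a bundle can have exponentially many cells. We first show that few cells are essentially different. The *trace* of a cell on a list is the set of members of the list that contain it.

**Lemma 4.** *On an ordered list $\mathcal L$ there are at most $64\ell^2|\mathcal L|$ distinct traces of size $\ell\ge1$.*

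*Proof.* Apply Lemma 3 to the cells of load exactly $\ell$. Each trace of size $\ell$ is contained in the set consisting of its last member in the arrangement and that member's earlier neighbors. There are $|\mathcal L|$ such sets, each of size at most $8\ell$.

Fix one such set. Choose one cell for each trace of size $\ell$ inside it, and sort these cells. Two consecutive cells $e\prec f$ have different traces of equal size. Hence they give a pair $(i,j)$ from the set with $e\in Z_i\setminus Z_j$ and $f\in Z_j\setminus Z_i$.

If the same pair $(i,j)$ occurred twice, four cells would alternate between $Z_i\setminus Z_j$ and $Z_j\setminus Z_i$. Whichever of $i,j$ is smaller, three of these cells would contradict (O). So the set contains at most $1+8\ell(8\ell-1)\le64\ell^2$ traces of size $\ell$. □

The next lemma uses the double sampling argument of Vapnik and Chervonenkis [26].

**Lemma 5.** *Let $\mathcal F$ be a sublist of $\mathcal B$, and let $R$ consist of the picked bundles of $\mathcal F$. Call a member of $R$ bad if it contains a cell whose load in $R$ exceeds $m$. The expected number of bad bundles is at most $64m^{-4}|\mathcal F|/N$.*

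*Proof.* Let $R'$ be an independent copy of $R$, and let $S$ be the ordered list formed by $R$ and $R'$, with repetitions. Let $X_e$ and $X'_e$ be the loads of $e$ in $R$ and $R'$. Call $e$ *unbalanced* if $X_e>m$ and $X'_e\le(1-\eta/2)m$. Let $U$ be the number of members of $S$ that contain an unbalanced cell.

The variable $X'_e$ is a sum of independent indicators, one per job, with mean at most $(1-\eta)m$. By Chebyshev's inequality, it exceeds $(1-\eta/2)m$ with probability at most $4/(\eta^2m)\le1/2$. Condition on $R$ and fix one overloaded cell in each bad bundle. Each of these cells is unbalanced with probability at least $1/2$. Hence the expected number of bad bundles is at most $2\,\mathbb E[U]$.

Now condition on $S$. For each job, an independent fair coin decides which of its two outcomes belongs to $R$. Consider a cell whose trace on $S$ has size $\ell$. If it is unbalanced, then $\ell>m$ and
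$$X_e-X'_e\ge\eta X_e/2\ge\eta\ell/4 .$$
The left side is a sum of at most $\ell$ independent random signs. By Hoeffding's inequality, this event has probability at most
$$\exp(-\eta^2\ell/32)=\exp(-8\ell\ln m/m)\le\ell^{-8},$$
where we used $\ln\ell/\ell\le\ln m/m$. Cells with the same trace are unbalanced together. By Lemma 4,
$$\mathbb E[U\mid S]\le\sum_{\ell>m}64\ell^2|S|\cdot\ell\cdot\ell^{-8}\le16m^{-4}|S|.$$
The lemma follows from $\mathbb E|S|\le2|\mathcal F|/N$. □

*Proof (Theorem 2).* The picked bundles have expected total value $(1-\eta)v(\mathcal B)/N$. For $\tau\ge0$, let $\mathcal F_\tau$ consist of the bundles of $\mathcal B$ with value greater than $\tau$. A bundle of $\mathcal F_\tau$ that is discarded in Step 3 shares a cell with $m$ kept bundles of at least its value. It is therefore bad with respect to $\mathcal F_\tau$. By Lemma 5, the expected discarded value is at most
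$$\int_0^\infty64m^{-4}\frac{|\mathcal F_\tau|}{N}\,d\tau=64m^{-4}\frac{v(\mathcal B)}{N}.$$
Since $v(\mathcal B)/N\ge(1-1/m)\,\mathrm{OPT}$, the kept bundles have expected value at least
$$(1-\eta-64m^{-4}-1/m)\,\mathrm{OPT}\ge(1-17\sqrt{\ln m/m})\,\mathrm{OPT}.$$
Lemma 1 completes the proof. □

## 5 FPTAS for Convex Costs on One Processor

In this section $m=1$, and job $j$ has a single option $(I_j,w_j,p_j)$, where $d_1\le\dots\le d_n$. We replace $c_t(h)$ by $q(t,1)+\dots+q(t,h)$.

A *solution* consists of a set $A$ of jobs and integers $x_{jt}\ge0$ for $j\in A$ and $t\in I_j$, with $\sum_tx_{jt}=w_j$. All other $x_{jt}$ are zero. Its net value is $\sum_{j\in A}p_j-\sum_tc_t(\sum_jx_{jt})$. Counting cells per slot turns a packing into a solution that is at least as good. Stacking the jobs in each slot turns a solution into a packing of equal value. By Lemma 1, it suffices to approximate the best solution.

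For each job $j$, consider a cheapest bundle, and let $b_{jt}$ be its number of cells in slot $t$. Let $\rho_j$ be its largest price. For $t\in I_j$ we then have $q(t,h)\le\rho_j$ if $h\le b_{jt}$, and $q(t,h)\ge\rho_j$ if $h>b_{jt}$. These numbers are found by binary search. Let $a_j:=p_j-\sum_tc_t(b_{jt})$ be the value of this bundle. We discard the jobs with $a_j\le0$ and assume that some job remains. Then $a:=\max_ja_j$ satisfies $0<a\le\mathrm{OPT}$.

For $t\in I_j$, the *penalty* for putting $x$ units of job $j$ on top of $y$ units in slot $t$ is
$$g_{jt}(y,x):=c_t(y+x)-c_t(y)-c_t(b_{jt})-\rho_j(x-b_{jt}).$$
For $t\notin I_j$ we allow only $x=0$, and the penalty is zero.

**Proposition 2.** *The penalty is non-negative, non-decreasing in $y$, and convex in $x$. It is non-decreasing in $x$ for $x\ge b_{jt}$. For $x=0$ it does not depend on $y$.*

*Proof.* By convexity, $c_t(y+x)-c_t(y)$ is non-decreasing in $y$. Also,
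$$g_{jt}(y,x+1)-g_{jt}(y,x)=q(t,y+x+1)-\rho_j,$$
which is non-decreasing in $x$ and non-negative for $x\ge b_{jt}$. For $y=0$ and $x<b_{jt}$ it is non-positive. Thus $g_{jt}(y,x)\ge g_{jt}(0,x)\ge g_{jt}(0,b_{jt})=0$. The last statement is immediate. □

In a *relaxed solution* we only require $0\le x_{jt}\le w_j$ and $\sum_tx_{jt}\ge w_j$ for $j\in A$. With $y_{jt}:=\sum_{i<j}x_{it}$, its *score* is
$$\sum_{j\in A}\Big(a_j-\sum_tg_{jt}(y_{jt},x_{jt})\Big).\tag{1}$$

**Lemma 6.** *The score of a solution equals its net value. A relaxed solution can be turned in polynomial time into a solution whose net value is at least its score.*

*Proof.* In a solution, $\sum_t(x_{jt}-b_{jt})=0$ for each $j\in A$. The term of $j$ in (1) is therefore $p_j-\sum_t\big(c_t(y_{jt}+x_{jt})-c_t(y_{jt})\big)$, and the costs telescope over $j$.

If a job has $\sum_tx_{jt}>w_j=\sum_tb_{jt}$, we can remove its whole surplus by lowering only entries $x_{jt}>b_{jt}$, and never below $b_{jt}$. By Proposition 2, this increases neither its own penalties nor those of later jobs. □

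Fix $0<\epsilon<1$, and let
$$\delta:=\frac{\epsilon a}{n(T+1)},\qquad \hat a_j:=\lfloor a_j/\delta\rfloor,\qquad \hat g_{jt}:=\lceil g_{jt}/\delta\rceil,\qquad V:=\lfloor n^2(T+1)/\epsilon\rfloor.$$
The *rounded score* is (1) with $\hat a$ and $\hat g$ in place of $a$ and $g$. Write $\Gamma_k(s,t):=\sum_{u=s}^t\hat g_{ku}(0,0)$ for the rounded penalty of job $k$ for not using the slots $s,\dots,t$.

We build two tables $F(k,s,t,v)$ and $G(k,s,t,v)$, for integers $v\in[-V,V]$. Both concern jobs among $1,\dots,k$ and the slots $s,\dots,t$. Intuitively, $F$ is the least amount of work in slot $t$ with which rounded score $v$ can be reached. The table $G$ records how much of job $k$ can be placed in these slots.

Initially, $F(0,s,t,v)=0$ and $G(k,s,s-1,v)=0$ for $v\le0$. For $v>0$ these entries are $\infty$ and $-\infty$, respectively. A *move* for $(k,s,t)$ is a tuple $(u,v_1,v_2,x)$ with $s\le u\le t$ and $0\le x\le w_k$, such that
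$$X:=G(k,s,u-1,v_1)\quad\text{and}\quad y:=F(k-1,u,t,v_2)$$
are finite, and $x=0$ if $t\notin I_k$. Its *gain* is
$$\gamma:=v_1+v_2-\Gamma_k(u,t-1)-\hat g_{kt}(y,x).$$
The move appends a partial solution on the slots $u,\dots,t$ and adds $x$ units of job $k$ to slot $t$. Optimizing over all moves, we set
$$G(k,s,t,v):=\max\{X+x\mid\gamma\ge v\},\tag{2}$$
$$F(k,s,t,v):=\min\Big(\{F(k-1,s,t,v)\}\cup\{y+x\mid r_k\in[s,t],\ X+x\ge w_k,\ \gamma+\hat a_k-\Gamma_k(t+1,T)\ge v\}\Big).\tag{3}$$
An empty maximum is $-\infty$.

**Lemma 7.** *If $F(k,s,t,v)$ is finite, then there is a relaxed solution with rounded score at least $v$ and exactly $F(k,s,t,v)$ units in slot $t$. It uses only slots in $[s,t]$, and only jobs $j\le k$ with $r_j\in[s,t]$.*

*Proof.* We use induction on $k$ and then on $t$, together with the following statement for finite entries of $G$. There is a relaxed solution on the slots $[s,t]$, using only jobs $j<k$ released there, and there are amounts $x_{ks},\dots,x_{kt}$ with sum $G(k,s,t,v)$. The rounded score of this solution, minus the rounded penalties of $k$ in the slots $[s,t]$, is at least $v$.

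A move joins two such objects with disjoint slots and disjoint sets of jobs, apart from $k$. Joining them changes no penalty, because the penalty for $x=0$ does not depend on $y$. The gain accounts for the penalties of $k$ in $[u,t]$, which proves the statement for (2).

In (3), job $k$ receives at least $w_k$ units. It has no penalty before slot $s\le r_k$, and its rounded penalty after slot $t$ is $\Gamma_k(t+1,T)$. This proves the statement for (3). □

**Lemma 8.** *There is a $v$ with $\delta v\ge(1-\epsilon)\,\mathrm{OPT}$ and $F(n,1,T,v)<\infty$.*

Before proving this lemma, we derive the FPTAS from it.

**Theorem 3.** *For convex costs, one processor and one option per job, a schedule of net value at least $(1-\epsilon)\,\mathrm{OPT}$ can be computed in time polynomial in the input size and $1/\epsilon$.*

*Proof.* Fill the tables and take the largest $v$ for which $F(n,1,T,v)$ is finite. By Lemma 7, backtracking yields a relaxed solution of score at least $\delta v$. Lemmas 6 and 8 give the guarantee.

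The tables have $O(nT^2V)$ entries. For each entry we try $O(TV^2)$ triples $(u,v_1,v_2)$. For a fixed triple, the conditions in (2) and (3) ask for $g_{kt}(y,x)$ to be at most a given multiple of $\delta$, and possibly for a lower bound on $x$. By convexity the admissible $x$ form an interval, which binary search finds. Filling the tables thus takes $O(nT^3V^3\log W)$ arithmetic operations and oracle calls. □

*Proof (Lemma 8).* By Proposition 1, some optimal packing is ordered. Let $(A^*,x^*)$ be the corresponding optimal solution. Say that $j\in A^*$ *crosses* $t$ if $r_j\le t$ and $j$ uses a slot after $t$. Since the bundles are disjoint, Definition 2 gives:

(E) If $x^*_{kt}>0$, then no job $j<k$ crosses $t$.

The score of this solution has at most $n(T+1)$ terms. Hence its rounded score $v^*$ satisfies
$$\delta v^*\ge\mathrm{OPT}-\epsilon a\ge(1-\epsilon)\,\mathrm{OPT}>0.$$
Its positive terms $\hat a_j$ sum to at most $V$. So its rounded penalties, which are non-negative, also sum to at most $V$. Consequently, *every partial sum of its terms lies in $[-V,V]$.*

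Call $(k,s,t)$ *closed* if no job $j\le k$ crosses $s-1$ or $t$. Let $v^*(k,s,t)$ be the total contribution to $v^*$ of the jobs $j\in A^*$ with $j\le k$ and $r_j\in[s,t]$.

*Claim.* If $(k,s,t)$ is closed, then $F(k,s,t,v^*(k,s,t))\le\sum_{j\le k}x^*_{jt}$.

We use induction on $k$, the case $k=0$ being trivial. If $k\notin A^*$ or $r_k\notin[s,t]$, the first alternative in (3) and the induction hypothesis suffice.

Otherwise, job $k$ uses only slots in $[s,t]$. Let $t_1<\dots<t_\ell=t$ be the slots it uses, with $t$ added if necessary, and let $t_0:=s-1$. By (E), each triple $(k-1,t_{i-1}+1,t_i)$ is closed. With $\beta_i:=v^*(k-1,t_{i-1}+1,t_i)$, the induction hypothesis gives
$$y_i:=F(k-1,t_{i-1}+1,t_i,\beta_i)\le\sum_{j<k}x^*_{jt_i}.$$
By Proposition 2, $\hat g_{kt_i}(y_i,x^*_{kt_i})$ is at most the rounded penalty of $k$ in slot $t_i$ of the optimal solution.

Let $\sigma_i$ be $\beta_1+\dots+\beta_i$ minus the rounded penalties of $k$ in the slots $[s,t_i]$ of the optimal solution, and let $\sigma_0:=0$. The numbers $\beta_i$ and $\sigma_i$ are partial sums, so they lie in $[-V,V]$. By induction on $i$, the tuple $(t_{i-1}+1,\sigma_{i-1},\beta_i,x^*_{kt_i})$ is a move for $(k,s,t_i)$ with gain at least $\sigma_i$, and it shows that
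$$G(k,s,t_i,\sigma_i)\ge X+x^*_{kt_i}\ge\sum_{u\le t_i}x^*_{ku}.$$
For $i=\ell$ the right side is $w_k$, and $\sigma_\ell+\hat a_k-\Gamma_k(t+1,T)=v^*(k,s,t)$. The last move is therefore admissible in (3), and it gives the bound $y_\ell+x^*_{kt}\le\sum_{j\le k}x^*_{jt}$. This proves the claim.

The lemma follows because $(n,1,T)$ is closed and $v^*(n,1,T)=v^*$. □

## 6 Concave Costs

In this section the functions $c_t$ are concave and finite, $m=1$, and each job has one option. Let $D(s,t)$ be the optimal net value for the jobs whose windows lie in $[s,t]$, with $D(s,s-1):=0$. Let $\kappa(s,u,t)$ be the best net value obtainable in slot $u$ alone from the jobs with $u\in I_j\subseteq[s,t]$. This is a knapsack problem with a concave cost function, which can be solved in $O(n\log n)$ time [5, Theorem 3].

**Lemma 9.** $D(s,t)=\max_{s\le u\le t}\{D(s,u-1)+\kappa(s,u,t)+D(u+1,t)\}$.

*Proof.* The three terms use disjoint jobs and slots, so the right side is achievable. Conversely, take an optimal schedule. Let $\lambda_u$ be the right derivative of $c_u$ at the amount of work in slot $u$, and choose $u\in[s,t]$ with minimum $\lambda_u$. Move all work of the accepted jobs with $u\in I_j$ into slot $u$. By concavity, changing the work of any slot $u'$ by $\Delta$ changes its cost by at most $\lambda_{u'}\Delta$. Hence the total cost does not increase. Every other window lies entirely to the left or to the right of $u$. □

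Evaluating this recursion gives the following theorem.

**Theorem 4.** *For finite concave costs, one processor and one option per job, an optimal schedule can be computed with $O(T^3n\log n)$ arithmetic operations and oracle calls.*

## 7 Conclusion

We have shown that profit minus convex energy cost can be approximated offline without resource augmentation. There is an FPTAS on one processor with one window per job, a constant factor in general, and a ratio tending to 1 on many processors with migration. We have not optimized the constants or the running times, and Theorem 2 improves on Theorem 1 only for large $m$. The main question left open is whether convex costs admit a PTAS for every fixed $m\ge2$ when each job has one option. Together with Theorems 2 and 3, this would give a randomized PTAS for any number of processors.

## References

1. Ackerman, E., Keszegh, B., Pálvölgyi, D.: Coloring hypergraphs defined by stabbed pseudo-disks and ABAB-free hypergraphs. SIAM J. Discrete Math. 34 (2020)
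2. Albers, S., Antoniadis, A., Greiner, G.: On multi-processor speed scaling with migration. In: SPAA (2011)
3. Ahuja, R.K., Magnanti, T.L., Orlin, J.B.: Network Flows. Prentice Hall (1993)
4. Angel, E., Bampis, E., Chau, V.: Throughput maximization in the speed-scaling setting. In: STACS (2014)
5. Antoniadis, A., Huang, C.-C., Ott, S., Verschae, J.: How to pack your items when you have to buy your knapsack. In: MFCS (2013)
6. Bar-Noy, A., Guha, S., Naor, J., Schieber, B.: Approximating the throughput of multiple machines in real-time scheduling. SIAM J. Comput. 31 (2001)
7. Barman, S., Umboh, S., Chawla, S., Malec, D.L.: Secretary problems with convex costs. In: ICALP (2012)
8. Bingham, B.D., Greenstreet, M.R.: Energy optimal scheduling on multiprocessors with migration. In: ISPA (2008)
9. Chekuri, C., Khanna, S.: A polynomial time approximation scheme for the multiple knapsack problem. SIAM J. Comput. 35 (2005)
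10. Chen, C., Dabas, R., Khuller, S., Rivkin, E.: Pre-emptive carbon aware scheduling for edge workloads. arXiv:2610.29945 (2026)
11. McNaughton, R.: Scheduling with deadlines and loss functions. Management Science 6 (1959)
12. Du, J., Leung, J.Y.-T., Wong, C.S.: Minimizing the number of late jobs with release time constraint. J. Combin. Math. Combin. Comput. 11 (1992)
13. Ene, A., Har-Peled, S., Raichel, B.: Geometric packing under non-uniform constraints. In: SoCG (2012)
14. Gonzalez, T., Sahni, S.: Preemptive scheduling of uniform processor systems. J. ACM 25 (1978)
15. Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer (1988)
16. Gupta, A., Mehta, R., Molinaro, M.: Maximizing profit with convex costs in the random-order model. In: ICALP (2018)
17. Harshaw, C., Feldman, M., Ward, J., Karbasi, A.: Submodular maximization beyond non-negativity: Guarantees, fast algorithms, and applications. In: ICML (2019)
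18. Im, S., Li, S., Moseley, B.: Breaking 1 − 1/e barrier for non-preemptive throughput maximization. In: IPCO (2017)
19. Kalyanasundaram, B., Pruhs, K.: Eliminating migration in multi-processor scheduling. J. Algorithms 38 (2001)
20. Kling, P., Pietrzyk, P.: Profitable scheduling on multiple speed-scalable processors. In: SPAA (2013)
21. Lawler, E.L.: A dynamic programming algorithm for preemptive scheduling of a single machine to minimize the number of late jobs. Ann. Oper. Res. 26 (1990)
22. Megow, N., Zondervan, B.: The power of migration on identical machines is two. arXiv:2611.12034 (2026)
23. Nguyen, K.T.: Lagrangian duality based algorithms in online scheduling. arXiv:1408.0965 (2014)
24. Pruhs, K., Stein, C.: How to schedule when you have to buy your energy. In: APPROX (2010)
25. Pruhs, K., Woeginger, G.J.: Approximation schemes for a class of subset selection problems. Theor. Comput. Sci. 382 (2007)
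26. Vapnik, V.N., Chervonenkis, A.Ya.: On the uniform convergence of relative frequencies of events to their probabilities. Theory Probab. Appl. 16 (1971)
27. Yao, F., Demers, A., Shenker, S.: A scheduling model for reduced CPU energy. In: FOCS (1995)

## A Computing an Ordered List

*Proof (Lemma 2).* We solve a linear program, take copies of its options, and then construct bundles for the copies. We use standard facts about network flows [3].

**Step 1: the linear program.** There are variables $y_o\ge0$ for the options and $z_{oe}$ for the cells $e$ in the window of $o$. We maximize $\sum_op_oy_o-\sum_{o,e}q_ez_{oe}$ subject to
$$\sum_{o\text{ of job }j}y_o\le1,\qquad\sum_ez_{oe}=w_oy_o,\qquad0\le z_{oe}\le y_o,\qquad\sum_oz_{oe}\le m.$$
By Lemma 1 the optimum is at least OPT. To eliminate the exponentially many variables $z$, fix $y$ and slot totals $x_{ot}\ge0$ with $\sum_tx_{ot}=w_oy_o$. For $0\le h\le W$ let
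$$B_t(h):=\min\Big\{mh,\ \sum_o\min\{x_{ot},hy_o\}\Big\}.$$
This is an upper bound on the total amount in the cells $(t,1),\dots,(t,h)$. For each single $h$, it is attained by spreading amounts uniformly over these cells. Also $B_t(W)=\sum_ox_{ot}$.

The bound is attained for all $h$ simultaneously. To see this, view the assignment of options to cells as a flow, open the cells in order of $h$, and augment to a maximum flow each time. An augmenting path never decreases the flow from a cell to the sink. By summation by parts, the resulting assignment is a cheapest one, and its price is
$$\Phi_t(x,y)=q(t,W)\sum_ox_{ot}-\sum_{h=1}^{W-1}\big(q(t,h+1)-q(t,h)\big)B_t(h).$$
So we may instead maximize $\sum_op_oy_o-\sum_t\phi_t$ over $(x,y,\phi)$, with the constraints $\phi_t\ge\Phi_t(x,y)$.

The function $\Phi_t$ is a maximum of affine functions whose coefficients are integers of polynomial length. At a given point, the range of $h$ splits into $O(K)$ intervals, on each of which the same terms attain the minima in $B_t(h)$. Over such an interval, the sums of $q(t,h+1)-q(t,h)$ and of $h\,(q(t,h+1)-q(t,h))$ telescope into a few prices and one sum of consecutive prices. The oracle provides these once binary search has found where the cap $M$ begins. We can thus find an affine function attaining the maximum, which gives a polynomial-time separation oracle. Hence an optimal vertex can be computed in polynomial time [15, Chapter 6].

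**Step 2: copies.** Take $\lfloor Ny_o\rfloor$ copies of each option $o$, so that each job has at most $N$ copies. For the analysis, give each copy the vector $(z_{oe}/y_o)_e$ of an optimal solution. The resulting loads are at most $Nm$. Each vector is a convex combination of bundles, and hence has value at most OPT. Rounding down therefore loses at most $K\cdot\mathrm{OPT}$, and the copies have total value at least $(N-K)\,\mathrm{OPT}$.

Solve the program of Step 1 again, with each copy as a separate job, all $y$ fixed to 1, and $Nm$ in place of $m$. The constraints on $z$ now describe a flow polytope with integer data. Every vertex in the $(x,\phi)$-space is the image of a vertex of this polytope, so the computed $x$ is integral.

The loads $B_t(h)-B_t(h-1)$ are then integers between $0$ and $Nm$. They are non-increasing in $h$, because $B_t$ is concave. By flow integrality, the copies have bundles with exactly these loads. Every such list of bundles has total value at least $(N-K)\,\mathrm{OPT}$.

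**Step 3: bundles.** Sort the copies by deadline. We construct the lexicographically first list with these loads, one bundle at a time, subtracting each bundle from the loads. We maintain that the remaining loads are non-decreasing along $\prec$ within each slot. Each slot then consists of at most $Nm+1$ *blocks* of consecutive cells with equal load.

Consider the flow problem in which each remaining copy sends its volume to the blocks in its window. A block of $b$ cells with load $\lambda$ must receive $\lambda b$ units, and at most $b$ from each copy. Every list of bundles gives an integral flow. Conversely, an integral flow gives a list of bundles if we fill each block cyclically, as in [11]. By starting with the current copy, we give it a prefix of each block.

It follows that the lexicographically first possible bundle of the current copy takes a prefix of every block. Its amounts are found by maximizing its flow to the first block, fixing that amount, and continuing with the next block. These are polynomially many flow problems with integer data. Subtracting 1 on a prefix of each block keeps the loads non-decreasing, as required.

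By Proposition 1, the final list is ordered. Deleting its bundles of non-positive value gives $\mathcal B$. □

## B The Power Function $s^\alpha$

Suppose that time is continuous and the power at speed $s$ is $s^\alpha$, for a fixed integer $\alpha\ge2$. Let all data be integral, and let $\Delta$ be the length of the time horizon. The slots are the intervals between consecutive release times and deadlines, with lengths $\Delta_t$. Some optimal schedule keeps the speed of each processor constant within each slot [2, 8].

We measure work in units of $1/\Lambda$, set $c_t(x):=\Delta_t\,(x/(\Lambda\Delta_t))^\alpha$ for integers $x$, and scale profits and costs by a common denominator. Linear interpolation never underestimates the energy. In the original units, it overestimates the energy of that optimal schedule by at most $mT\alpha W^{\alpha-1}/\Lambda$.

If $\mathrm{OPT}>0$, then some option is profitable on its own. With a window of length $L$, it earns $p_o-w_o^\alpha/L^{\alpha-1}\ge\Delta^{1-\alpha}$. Hence $\Lambda:=\lceil mT\alpha(W\Delta)^{\alpha-1}/\epsilon\rceil$ loses at most $\epsilon\,\mathrm{OPT}$. Our running times depend on $\Lambda$ only through $\log\Lambda$, so they remain polynomial.
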